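# Boundary bias and uniform inference for the multivariate quantile density

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the kernel estimator of the multivariate quantile density, the Jacobian matrix of the optimal transport map from the uniform distribution on a ball to the distribution of the data. The data are i.i.d. in $\mathbb R^d$, $d\ge2$, with a smooth positive density on an unknown smooth, uniformly convex support. The bandwidth $h\to0$ is such that $N=nh^d$ grows faster than every power of $\log n$. The empirical transport map has a boundary layer, and I prove that this layer is thin. When the kernel window stays one bandwidth away from the boundary, the bias in excess of the smoothing bias is at most $N^{-1/2-1/d}+n^{-1/d}$, up to logarithms. This yields a corrected estimator with a Bahadur–Kiefer expansion that is uniform on the closed ball. For $h=n^{-\eta}$ with $1/(d+2)<\eta<1/d$, I obtain asymptotically exact uniform confidence bands for the whole matrix and, with distribution-free critical values, for its determinant. For the same bandwidths and $d\ge3$, bands of the usual width based on the univariate boundary correction have coverage tending to zero.

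## 1 Introduction

The quantile function of a random vector is commonly defined as the optimal transport map from a uniform distribution to the law of the vector (Chernozhukov, Galichon, Hallin and Henry, 2017; Ghosal and Sen, 2022). Its Jacobian matrix is the multivariate *quantile density* (QD). The QD measures the local dispersion of the data in each direction, and integrals of its determinant are the volumes of quantile regions.

On the line, the QD is usually estimated by smoothing the sample spacings (Siddiqui, 1960; Bloch and Gastwirth, 1968). Franguridi (2022) showed that dividing this *kernel quantile density* (KQD) by the mass of the kernel inside $[0,1]$ removes its boundary bias. He also showed that the corrected estimator is asymptotically pivotal, which leads to uniform confidence bands on the whole interval. Jacobsen and Neumeyer (2026) treat the boundary with local polynomials.

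In higher dimensions, the empirical quantile function has no closed form, and its analysis rests on the linearization proposed by Caracciolo, Lucibello, Parisi and Sicuro (2014). Goldman and Huesmann (2022) justified the linearization for uniform data on the torus in dimensions two and three. Manole, Balakrishnan, Niles-Weed and Wasserman (2023) proved a pointwise central limit theorem, also on the torus, for the transport map to a kernel density estimate. González-Sanz, Mordant and Sheng (2026) obtain rates and a functional limit theorem for the empirical potential, and Kono (2026) treats scalar functionals in low dimensions. To my knowledge, this literature contains no boundary analysis or uniform inference for the derivative of the empirical map.

The boundary creates a difficulty that is negligible on the line. The empirical quantile function sends boundary points to observations, which lie about $n^{-1/d}$ inside the support. With bandwidth $h$ and $N=nh^d$, this produces an error of order $N^{-1/d}$, while the noise has order $N^{-1/2}$. Moving the window inward removes the leading term. A Taylor expansion then bounds the remaining error by about $N^{-2/d}$, which is still not negligible when $d\ge4$.

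In this paper, I resolve this difficulty in every dimension $d\ge2$, for smooth positive densities on smooth, uniformly convex supports. The main result is that, one bandwidth away from the boundary, the excess bias is at most $N^{-1/2-1/d}+n^{-1/d}$, up to logarithms. The resulting estimator has a uniform Bahadur–Kiefer expansion on the closed ball. Its log-determinant is asymptotically pivotal, and undersmoothing gives asymptotically exact bands.

The main step of the proof couples the sample with a locally translated copy of itself. Two transport maps that share their atoms in a ball are close there as soon as their local averages are close. This gives a recursive inequality for the bias, and each iteration gains a factor $N^{-1/d}$.

Several tools are borrowed. The graph Laplacian of the transport cells comes from Kitagawa, Mérigot and Thibert (2019), and Feng (2026) uses it to study the matching cost on the torus. The consistency and Poincaré arguments for this Laplacian follow finite volume theory (Eymard, Gallouët and Herbin, 2000). The regularity estimates are in the spirit of Avellaneda and Lin (1987) and Goldman, Huesmann and Otto (2021). The passage from an expansion to confidence bands follows Franguridi (2022) and Chernozhukov, Chetverikov and Kato (2014).

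Section 2 defines the estimator, Section 3 studies its bias and gives the expansion, and Section 4 constructs the bands. Section 5 concludes. The Appendix contains all proofs.

## 2 Setup and kernel quantile density estimator

Let $X_1,\dots,X_n$ be independent draws from a distribution $P$ on $\mathbb R^d$, $d\ge2$. Let $\Omega$ be the centered open ball of unit volume, and let $\mu$ be Lebesgue measure on $\Omega$.

**Assumption 1 (Data generating process).** The support of $P$ is the closure of a bounded, uniformly convex open set $\mathcal X$ with $C^\infty$ boundary. The density $f$ of $P$ is positive and $C^\infty$ on $\bar{\mathcal X}$.

The quantile function $Q=\nabla\phi$ is the gradient of a convex function that pushes $\mu$ to $P$. By Caffarelli (1996) and Urbas (1997), it is a smooth diffeomorphism from $\bar\Omega$ onto $\bar{\mathcal X}$. The QD $q=D^2\phi$ is positive definite on $\bar\Omega$, and $\det q=1/f\circ Q$. Write
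$$F=Q^{-1},\qquad A=q^{-1},\qquad U_i=F(X_i).$$
The $U_i$ are i.i.d. with law $\mu$. Denote their empirical measure by $\mu_n$.

The empirical quantile function $\hat Q=\nabla\hat\phi$ pushes $\mu$ to the empirical measure of the data. It equals $X_i$ on a convex cell of volume $1/n$. Let $\Sigma_{ij}$ be the common face of cells $i$ and $j$, and put $K_h=h^{-d}K(\cdot/h)$. The KQD is
$$\hat q_h(u)=\int_\Omega K_h(z-u)\,D\hat Q(dz)=\sum_{i<j}\frac{(X_i-X_j)(X_i-X_j)^\top}{|X_i-X_j|}\int_{\Sigma_{ij}}K_h(z-u)\,d\mathcal H^{d-1}(z).$$
Differences between neighboring observations thus take the place of spacings. The population counterpart is $q_h(u)=\int_\Omega K_h(z-u)q(z)\,dz$.

**Assumption 2 (Kernel function).** $K$ is $C^\infty$, even, nonnegative and compactly supported in the open unit ball, with $K(0)>0$ and $\int K=1$.

**Assumption 3 (Bandwidth, estimation).** $h\to0$, and $N=nh^d$ satisfies $N/(\log n)^C\to\infty$ for every $C$.

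**Assumption 4 (Bandwidth, inference).** For some $\gamma>0$, $\;n^{-1/d+\gamma}\le h\le n^{-1/(d+2)-\gamma}$.

Assumption 4 implies Assumption 3, and its upper bound imposes undersmoothing. Throughout, $L$ stands for $C(\log n)^C$, where $C$ depends only on $P$ and $K$ and may change from one occurrence to the next. Inequalities are asserted for large $n$.

## 3 Bias correction and Bahadur–Kiefer expansion

The univariate correction divides the KQD by $\psi_h(u)=\int_\Omega K_h(z-u)\,dz$. This is not enough in dimension three or higher.

**Proposition 1 (Failure of renormalization).** *Let $d\ge3$, and let Assumptions 1, 2 and 4 hold. For each $u\in\partial\Omega$, with probability tending to one,*
$$-LN^{-1/d}\le\log\det\frac{\hat q_h(u)}{\psi_h(u)}-\log\det q(u)\le-\frac{N^{-1/d}}{L}.$$

Hence a band for $\log\det q$ that is centered at the renormalized estimator and has half-width at most $LN^{-1/2}$ has coverage tending to zero. The next theorem shows that the problem is confined to a thin layer. Let
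$$\Omega_h=\{u\in\Omega:\operatorname{dist}(u,\partial\Omega)\ge2h\}.$$

**Theorem 1 (Decay of the boundary bias).** *Under Assumptions 1–3,*
$$\sup_{u\in\Omega_h}\big|\mathbf E\hat q_h(u)-q_h(u)\big|\le L\big(N^{-1/2-1/d}+n^{-1/d}\big).$$

Let $u_h$ be the point of $\Omega_h$ nearest to $u$. I define the bias-corrected KQD (BC-KQD) by
$$\hat q_h^{bc}(u)=\hat q_h(u_h),\qquad u\in\bar\Omega.$$
It requires no estimate of the support. Its influence function $g_u=(g_{u,kl})$ is the symmetric matrix of mean-zero functions that solve the Neumann problems
$$\int_\Omega A\nabla g_{u,kl}\cdot\nabla v=\int_\Omega K_h(z-u_h)\,\partial_k\partial_lv(z)\,dz\qquad\text{for all }v\in C^\infty(\bar\Omega).\tag{1}$$
Define
$$\mathbb M_n(u)=\sqrt N\,(\mu_n-\mu)g_u,\qquad \mathbb G_n(u)=\sqrt N\,(\mu_n-\mu)K_h(\cdot-u_h),$$
$$Z_n(u)=\sqrt N\big(\log\det\hat q_h^{bc}(u)-\log\det q(u)\big).$$

**Theorem 2 (Bahadur–Kiefer expansion for the BC-KQD).** *Let Assumptions 1–3 hold, and put $r_n=(nh^{d+2})^{1/2}+LN^{-1/d}$. Almost surely, uniformly in $u\in\bar\Omega$,*
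$$\sqrt N\big(\hat q_h^{bc}(u)-q(u)\big)=\mathbb M_n(u)+O(r_n),\qquad Z_n(u)=-\mathbb G_n(u)+O(r_n),$$
*and $\hat q_h^{bc}(u)-q(u)=O(h+LN^{-1/2})$.*

The law of $\mathbb G_n$ does not depend on $P$. The log-determinant is therefore the multivariate counterpart of the pivot in Franguridi (2022). Up to logarithms, the two terms of $r_n$ are balanced by $h=n^{-(d+2)/(d(d+4))}$, which satisfies Assumption 4.

## 4 Uniform confidence bands

Fix $\alpha\in(0,1)$. For the determinant, consider the band
$$\det q(u)\in\Big[\det\hat q_h^{bc}(u)\,e^{-c_n/\sqrt N},\ \det\hat q_h^{bc}(u)\,e^{c_n/\sqrt N}\Big],\qquad u\in\bar\Omega.\tag{2}$$
There are two distribution-free choices of $c_n$. The first is the $(1-\alpha)$-quantile of $\sup_u|\mathbb G_n(u)|$. The second is the $(1-\alpha)$-quantile of $\sup_u|Z_n(u)|$ computed from a pseudo-sample drawn from $\mu$, for which $q$ is the identity matrix.

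The law of $\mathbb M_n$ depends on $A$, so the band for the matrix needs an estimated critical value. Put $\hat A=(\hat q_h^{bc})^{-1}$ if this inverse exists everywhere, and $\hat A=I$ otherwise. Let $\hat g_u$ solve (1) with $\hat A$ in place of $A$. Let $\mathbb W$ be Gaussian white noise on $\Omega$, independent of the data, and let $\hat c_n$ be the conditional $(1-\alpha)$-quantile of $\sup_{u,k,l}|h^{d/2}\int\hat g_{u,kl}\,d\mathbb W|$. The band is
$$\big|\hat q^{bc}_{h,kl}(u)-q_{kl}(u)\big|\le\hat c_n/\sqrt N,\qquad u\in\bar\Omega,\quad1\le k,l\le d.\tag{3}$$

**Theorem 3 (Exactness of confidence bands).** *Under Assumptions 1, 2 and 4, the simultaneous coverage probability of (2), with either choice of $c_n$, tends to $1-\alpha$. The same holds for (3).*

## 5 Conclusion

Empirical multivariate quantiles have a boundary layer that defeats the univariate correction when $d\ge3$. Under the stated smoothness and convexity conditions, its effect on the bias falls below the noise level within one bandwidth of the boundary. Exact uniform inference on the QD is therefore possible on the entire domain in every dimension.

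The results are asymptotic, and I report no simulations. I do not claim that the exponent in Theorem 1 is optimal. Whether renormalization suffices for $d=2$ remains open, as do the cases of unbounded support and of a nonuniform reference measure.

# Appendix

## A Auxiliary results

An event holds *w.h.p.* if its complement has probability $O(n^{-a})$ for every $a$, uniformly in any parameters. All variables whose expectations are taken below are bounded by powers of $n$, so such complements can be neglected. Put
$$\varepsilon=n^{-1/d}\log n,\qquad\delta=n^{-1/d}\log^3n,\qquad\kappa=n\delta^d.$$
Then $\kappa\le L$ and $\delta/h\le LN^{-1/d}$.

Let $W_\infty$ be the $\infty$-Wasserstein distance. García Trillos and Slepčev (2015, Theorem 1.1) show that, for each $a$, $W_\infty(\mu_n,\mu)\le C_an^{-1/d}(\log n)^{3/4}$ with probability $1-O(n^{-a})$. Thus the event $\mathcal G=\{W_\infty(\mu_n,\mu)\le\varepsilon\}$ holds w.h.p.

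Write $\Omega(u,r)=\Omega\cap B(u,r)$, and let $\nu$ be the outer normal of $\Omega$. A *bump at $(u,r)$*, for $u\in\Omega_r$, is a smooth function or vector field $\eta$ supported in $B(u,r)$ with $|D^j\eta|\le r^{-d-j}$ for $j\le2$. For $y\in\bar\Omega$, set
$$S_rv(y)=\int K_r(z-y_r)v(z)\,dz,\qquad\omega_{u,r}(z)=(r+|z-u|)^{-1}.$$
Splitting the integral according to whether $|z-y|\le1/(2\omega_{u,h}(y))$ gives, for small $r\le h$,
$$\int_\Omega\omega_{y,r}^{d+j}\,\omega_{u,h}^d\le Cr^{-j}\log(1/r)\,\omega_{u,h}(y)^d,\qquad j=0,1.\tag{4}$$
The same splitting in the standard bound $|v(y)-\int v|\le C\int|y-z|^{1-d}|\nabla v(z)|\,dz$ gives, for $\delta\le h\le1$,
$$|\nabla v|\le\omega_{u,h}^d\quad\Longrightarrow\quad\Big|v-\int v\Big|\le L\,\omega_{u,h}^{d-1}.\tag{5}$$

### A.1 Linearization

**Lemma 1.** *For a vector bump $\xi$ at $(u,r)$, let $g_\xi$ be the mean-zero solution of $\int A\nabla g_\xi\cdot\nabla v=\int\xi\cdot\nabla v$ for all $v\in H^1(\Omega)$. Then $|D^jg_\xi|\le C\omega_{u,r}^{d-1+j}$ for $j=1,2$.*

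*Proof.* The local Schauder estimate for the conormal problem bounds $|\nabla g_\xi(z)|+\rho|D^2g_\xi(z)|$ by a constant times
$$\rho^{-d/2}\|\nabla g_\xi\|_{L^2(\Omega(z,\rho))}+\sum_{j\le2}\rho^j\sup_{\Omega(z,\rho)}|D^j\xi|.$$
For $|z-u|\le8r$, take $\rho=r$ and use the energy bound $\|\nabla g_\xi\|_2\le Cr^{-d/2}$.

Otherwise take $\rho=|z-u|/4$. For a field $\chi\in L^2$ supported in $\Omega(z,\rho)$, the same estimate applied to $g_\chi$ near $u$ gives
$$\Big|\int\chi\cdot\nabla g_\xi\Big|=\Big|\int\xi\cdot\nabla g_\chi\Big|\le C\rho^{-d/2}\|\chi\|_2.$$
Hence $\|\nabla g_\xi\|_{L^2(\Omega(z,\rho))}\le C\rho^{-d/2}$, and the claim follows. ∎

For a probability measure $\pi$ on $\bar{\mathcal X}$, let $\nabla\varphi$ be the optimal map from $\mu$ to $\pi$, and put $w=\varphi-\phi$. For $g\in C^2(\bar\Omega)$, put $G=g\circ F$ and
$$\mathcal T_g(z,y)=G(Q(z)+y)-G(Q(z))-\nabla G(Q(z))\cdot y.$$
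Since $\nabla G\circ Q=A\nabla g$, the pushforward condition gives
$$\int A\nabla g\cdot\nabla w=\int G\,d(\pi-P)-\int\mathcal T_g(z,\nabla w(z))\,dz.\tag{6}$$

**Lemma 2.** *If $W_\infty(\pi,P)\le\epsilon$ and $\epsilon$ is small, then $\|\nabla w\|_\infty\le C\epsilon\log(1/\epsilon)$.*

*Proof.* Put $\sigma=\|\nabla w\|_\infty$. For small $r\ge\max(\sigma,\epsilon)$, Lemma 1 and (6) give
$$\sup|S_r\nabla w|\le C\epsilon\log(1/r)+C\sigma^2/r.\tag{7}$$
Suppose that the lemma fails along a sequence with $\epsilon_k\to0$ and $\sigma_k/(\epsilon_k\log(1/\epsilon_k))\to\infty$. Choose points of differentiability $u_k$ with $|\nabla w_k(u_k)|\ge\sigma_k/2$.

First, $\sigma_k\to0$. Indeed, $\nabla\varphi_k\to Q$ in measure. By monotonicity, any limit $(u,x)$ of $(u_k,\nabla\varphi_k(u_k))$ satisfies $(x-Q(z))\cdot(u-z)\ge0$ for all $z\in\bar\Omega$. Taking $Q(z)=(x+Q(u))/2$ forces $x=Q(u)$.

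Next, put $\Gamma_k=q(u_k)^{1/2}$. Rescale the source by $z\mapsto\Gamma_k(z-u_k)/\sigma_k$ and the target by $x\mapsto\Gamma_k^{-1}(x-Q(u_k))/\sigma_k$. Along a subsequence, the source domains converge to a set $H$, which is $\mathbb R^d$ or a half-space with $0\in\bar H$. The rescaled $Q$ converges to the identity in $C^1$ on bounded sets. The rescaled $\nabla\varphi_k$ converge a.e. to the gradient of a convex function $\theta$, with $\nabla\theta-\mathrm{id}$ bounded. Since $\epsilon_k/\sigma_k\to0$, the map $\nabla\theta$ preserves Lebesgue measure on $H$.

If $H$ is a half-space, translate source and target so that $H=\{y_d>0\}$. Then $\partial_d\theta\ge0$, so the even extension of $\theta$ is convex and its gradient preserves Lebesgue measure on $\mathbb R^d$. In both cases we obtain an entire Alexandrov solution of $\det D^2\theta=1$. By the Jörgens–Calabi–Pogorelov theorem, every such solution is quadratic (Figalli, 2017, Chapter 4). Boundedness of the displacement now gives $\nabla\theta=\mathrm{id}+b$ for a constant $b$ with $H+b=H$.

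Return to the untranslated coordinates, and let $x\in\bar H$ be a limit of the rescaled $\nabla\varphi_k(u_k)$. Monotonicity gives $(x-y-b)\cdot y\le0$ for all $y\in\bar H$. The choice $y=(x-b)/2$ shows that $x=b$. Thus, in the rescaled variable, $\nabla w_k/\sigma_k$ converges boundedly a.e. to a constant vector of length at least $1/2$. Taking $r=\lambda\sigma_k$ in (7) yields $1/2\le C/\lambda$, which is false for large $\lambda$. ∎

In particular, $W_\infty(\pi,P)\le C\varepsilon$ implies $\|\nabla w\|_\infty\le\delta$.

### A.2 Cell diagrams

A *diagram* is the partition of $\Omega$ into the cells $\mathcal C_i$ on which $\varphi(z)=\max_i(z\cdot x_i-\lambda_i)$ is affine. The sites $x_i\in\bar{\mathcal X}$ are distinct, and all cells have positive volume. Put $u_i=F(x_i)$ and
$$m=\Delta\varphi=\sum_{i<j}|x_i-x_j|\,\mathcal H^{d-1}|_{\Sigma_{ij}}.$$
For a function $v$ that equals a smooth function $v_i$ on each $\mathcal C_i$, define
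$$\partial v=(v_j-v_i)\frac{x_j-x_i}{|x_j-x_i|^2}\quad\text{on }\Sigma_{ij}.$$
A vector $(v_i)$ is identified with a cellwise constant function, and then $Dv=\partial v\,m$.

Cell volumes are $C^1$ functions of the sites and weights (Kitagawa, Mérigot and Thibert, 2019; de Gournay, Kahn and Lebrat, 2019). Along a $C^1$ path, $\dot\varphi=z\cdot\dot x_i-\dot\lambda_i$ on $\mathcal C_i$, and
$$\sum_iv_i\frac{d}{ds}|\mathcal C_i|=\int\partial\dot\varphi\cdot\partial v\,dm\qquad\text{for every vector }v.\tag{8}$$
The adjacency graph of the cells is connected. By the implicit function theorem, the weights are therefore $C^1$ functions of the sites and volumes, up to an additive constant. For a bounded vector field $R$ on the faces, the equation
$$\int(\partial e-R)\cdot\partial v\,dm=0\qquad\text{for every vector }v\tag{9}$$
has a solution $e=(e_i)$, unique up to a constant, and $\|\partial e\|_{L^2(m)}\le\|R\|_{L^2(m)}$.

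A diagram is *regular* on a set if every cell that meets the set, or has $u_i$ in it, lies in $B(u_i,C\delta)$ and has volume at least $1/(2n)$. One *exceptional* cell of smaller volume is allowed. The divergence theorem gives $m(\Omega)\le C$ for every diagram. Where the diagram is regular, it also gives $m(\Omega(u,r))\le Cr^d$ for $r\ge\delta$. Convexity of the cells gives $m(\partial\mathcal C_i)\le C\delta^d$ there.

For $g\in C^2(\bar\Omega)$, put $\Pi g=(g(u_i))_i$. On $\Sigma_{ij}$, define
$$R_g(z)=\int_0^1\nabla G(x_i+s(x_j-x_i))\,ds-\nabla G(Q(z)).$$
For a regular diagram and every vector $v$,
$$\partial\Pi g\cdot\partial v=(A\nabla g+R_g)\cdot\partial v,\qquad|R_g(z)|\le C\delta\sup_{\Omega(z,C\delta)}(|\nabla g|+|D^2g|).\tag{10}$$

Consider now diagrams indexed by $s\in[0,1]$ with common sites. A vector $e$ defines a cellwise constant function $e^{(s)}$ in each of them. Put
$$\bar e=\int_0^1e^{(s)}ds,\qquad[e]_{u,\rho}^2=\rho^{-d}\int_0^1\!\!\int_{\Omega(u,\rho)}|\partial e|^2\,dm_s\,ds.$$

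**Lemma 3.** *Let $C\delta\le r\le\rho/C$. Suppose that the diagrams are regular on $\Omega(u,4\rho)$, with no exceptional cell unless they are all identical. Suppose that (9), integrated over $s$, holds for all $v$ supported on sites with $u_i\in\Omega(u,4\rho)$. Then, with suprema taken over $\Omega(u,4\rho)$,*
$$[e]_{u,\rho}\le C\kappa\Big(\frac r\rho[e]_{u,4\rho}+\sup|\nabla S_r\bar e|+\sup|R|\Big).$$

*Proof.* Take a cutoff $\chi$ that equals one on $B(u,3\rho/2)$, vanishes outside $B(u,2\rho)$ and has Lipschitz constant $C/\rho$. Test the equation with $v_i=\chi(u_i)^2(e_i-c)$. Young's inequality and $m_s(\partial\mathcal C_i)\le C\delta^d$ give
$$\rho^d[e]_{u,\rho}^2\le C\rho^{-2}\delta^d\sum_{u_i\in B(u,5\rho/2)}(e_i-c)^2+C\rho^d\sup|R|^2.\tag{11}$$
If cell $k$ is exceptional, testing with its indicator shows that $e_k$ is a weighted mean of its neighbors up to a small error:
$$|e_k-c|\le\max_{j\sim k}|e_j-c|+C\delta\sup_{\partial\mathcal C_k}|R|.\tag{12}$$
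The sum in (11) may therefore be replaced by the sum $\sum'$ over nonexceptional sites with $u_i\in B(u,3\rho)$.

Fix one diagram and a set $O=\Omega(y,4r)$ with $y\in\Omega(u,3\rho)$. Consider a segment $[z,z']\subset O$ with direction $\tau$, and let $n_{ij}$ be the unit normal of $\Sigma_{ij}$. Summing over the faces that the segment crosses,
$$(e(z')-e(z))^2\le\sum\frac{(e_i-e_j)^2}{|x_i-x_j|\,|n_{ij}\cdot\tau|}\ \sum|x_i-x_j|\,|n_{ij}\cdot\tau|.$$
The second sum telescopes to $(\nabla\varphi(z')-\nabla\varphi(z))\cdot\tau\le Cr$. For fixed $z'-z$, the segment crosses $\Sigma_{ij}$ for a set of $z$ of volume at most $Cr|n_{ij}\cdot\tau|\,\mathcal H^{d-1}(\Sigma_{ij}\cap O)$. Integration gives
$$\iint_{O\times O}(e(z')-e(z))^2\,dz\,dz'\le Cr^{d+2}\int_O|\partial e|^2dm.$$
Use the lower bound on cell volumes, cover $\Omega(u,3\rho)$ by balls of radius $r$ with bounded overlap, and apply Jensen's inequality in $s$. This yields
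$$\frac1n{\sum}'\big(e_i-S_r\bar e(u_i)\big)^2\le Cr^2\rho^d[e]^2_{u,4\rho}.\tag{13}$$
The sum has at most $Cn\rho^d$ terms. Take $c=S_r\bar e(u)$ in (11) and use (13). ∎

Put $\vartheta=(\kappa\log n)^{-1}$ and $\ell=\delta\kappa\vartheta^{-d-1}\log^2n$, so that $\ell\le L\delta$.

**Lemma 4.** *Let a diagram be regular on $\Omega$, and let $\omega=\omega_{u,h}$ with $\ell\le h\le1$. If $e$ solves (9) with $|R|\le\omega^d$, then for some constant $c$ and all $y$ and $i$,*
$$|De|(\Omega(y,\ell))\le L\ell^d\omega(y)^d,\qquad|e_i-c|\le L\,\omega(u_i)^{d-1}.$$

*Proof.* Put $\Lambda=\sup_y[e]_{y,\ell}/\omega(y)^d$ and $r=\vartheta\ell$. The Cauchy–Schwarz inequality gives $|De|(\Omega(y,\ell))\le C\Lambda\ell^d\omega(y)^d$.

Let $\xi$ be $K_r(\cdot-y_r)$ times a unit vector, and let $g=g_\xi$. The field $A\nabla g-\xi$ is divergence-free and tangent to $\partial\Omega$. Hence (9) and (10) give
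$$\int\xi\cdot De=\int A\nabla g\cdot De=\int R\cdot\partial\Pi g\,dm-\int R_g\cdot De.$$
By Lemma 1, $|\partial\Pi g|\le C\omega_{y,r}^d$ and $|R_g|\le C\delta\vartheta^{-d-1}\omega_{y,\ell}^{d+1}$. Inequality (4) then yields
$$|\nabla S_re(y)|\le C\log n\,\big(1+\vartheta^{-d-1}(\delta/\ell)\Lambda\big)\,\omega(y)^d.$$
Lemma 3 with $\rho=\ell$ gives $\Lambda\le C\Lambda/\log n+L$. Thus $\Lambda\le L$, which proves the first claim.

It follows that $|\nabla S_re|\le L\omega^d$, so $|S_re-c|\le L\omega^{d-1}$ by (5). For a nonexceptional cell, (13) gives $|e_i-S_re(u_i)|\le L\delta\,\omega(u_i)^d\le L\,\omega(u_i)^{d-1}$. The exceptional cell is covered by (12). ∎

The next lemma is the local comparison on which Theorem 1 rests. It makes no assumption about the two maps outside a ball.

**Lemma 5.** *Let $B(u,t)\subset\Omega$, where $t/\delta$ exceeds every power of $\log n$. On this ball, let $\varphi$ and $\varphi'$ be maxima of finitely many affine functions, with gradients within $C\delta$ of $Q$. Suppose that they have the same slopes in $Q(B(u,t/2))$, and that each such slope is taken on a set of volume $1/n$. Then, for $r=t/(\kappa\log^4n)$,*
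$$t^{-d}\int_{B(u,t/8)}|\nabla\varphi'-\nabla\varphi|\le L\sup_{B(u,t/2)}\big|K_r*(\nabla\varphi'-\nabla\varphi)\big|+n^{-2}.$$

*Proof.* Let $x_i$ be the common slopes, with weights $\lambda_i,\lambda_i'$ and cells $\mathcal C_i,\mathcal C_i'$. Define
$$\varphi_s(z)=\max_i\big(z\cdot x_i-(1-s)\lambda_i-s\lambda_i'\big).$$
On $B(u,0.45t)$ we have $\varphi_0=\varphi$ and $\varphi_1=\varphi'$, and the $u_i$ are $C\delta$-dense there.

The cell $\mathcal C_i(s)$ contains $(1-s)\mathcal C_i+s\mathcal C_i'$. It therefore contains a point $z_i$ within $C\delta$ of $u_i$, and its volume is at least $1/n$ by the Brunn–Minkowski inequality.

Let $z\in\mathcal C_i(s)\cap B(u,0.4t)$, and choose $u_j$ within $C\delta$ of $(z+u_i)/2$. Monotonicity gives $(z-z_j)\cdot(Q(u_i)-Q(u_j))\ge0$. Since $z-z_j=u_j-u_i+O(\delta)$ and $Q$ is strongly monotone and Lipschitz, this forces $|z-u_i|\le C\delta$. The cells are convex, so the diagrams are regular on $B(u,0.3t)$.

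Put $e_i=\lambda_i-\lambda_i'$. Then $\bar e=\varphi'-\varphi$ on $B(u,0.4t)$. For $u_i\in B(u,0.3t)$, the volume of $\mathcal C_i(s)$ is the same at $s=0$ and $s=1$. Integrating (8) over $s$ gives the equation required in Lemma 3, with $R=0$.

Take $\rho=t/\log^3n$, and let $\mathcal S$ denote the supremum in the statement. For $y\in B(u,t/4)$, Lemma 3 gives
$$[e]_{y,\rho}\le\tfrac12\sup_{|y'-y|\le4\rho}[e]_{y',\rho}+L\mathcal S.$$
The $e_i$ have bounded oscillation, so (11) gives the crude bound $[e]_{y,\rho}\le n^C$. Iterating $\lceil\log^2n\rceil$ times, we obtain $[e]_{y,\rho}\le L\mathcal S+n^{-3}$ for $y\in B(u,t/8)$. Finally, use $|D\bar e|\le\int_0^1|\partial e|\,m_s\,ds$ and the Cauchy–Schwarz inequality. ∎

### A.3 Fluctuations and tangential means

From now on, $w=\hat\phi-\phi$ and $Y=\nabla w=\hat Q-Q$. On $\mathcal G$, we have $\|Y\|_\infty\le\delta$ and the sample diagram is regular.

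**Lemma 6.** *Let $h\ge\ell$. Let $g\in C^2(\bar\Omega)$ satisfy $\nu\cdot A\nabla g=0$ on $\partial\Omega$ and $|\nabla g|+|D^2g|\le\omega^d$, where $\omega=\omega_{u,h}$. Then $\Phi=\int A\nabla g\cdot Y-(\mu_n-\mu)g$ satisfies $|\Phi-\mathbf E\Phi|\le L\delta hN^{-1/2}$ w.h.p.*

*Proof.* Let $\Phi^{(i)}$ be computed with $U_i$ replaced by an independent copy $U_i'$. Suppose that both samples lie in $\mathcal G$, and interpolate linearly between their empirical measures. The interpolated measures are within $C\varepsilon$ of $P$ in $W_\infty$, so their diagrams are regular by Lemma 2.

Label the old and new sites $i$ and $i'$. By (8), $\int\partial\dot\varphi\cdot\partial v\,dm=(v_{i'}-v_i)/n$. If $e$ solves (9) with $R=R_g$, then (10) gives
$$\frac d{ds}\int A\nabla g\cdot\nabla\varphi=\int(\partial\Pi g-R_g)\cdot\partial\dot\varphi\,dm=\frac{g(U_i')-g(U_i)}n-\frac{e_{i'}-e_i}n.$$
Since $|R_g|\le C\delta\omega^d$, Lemma 4 implies
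$$|\Phi-\Phi^{(i)}|\le\frac{L\delta}n\big(\omega(U_i)^{d-1}+\omega(U_i')^{d-1}\big).$$

Now write $\Phi-\mathbf E\Phi=\sum_i\mathbf E[\Phi-\Phi^{(i)}\mid U_1,\dots,U_i]$. Insert in each term the indicator that both samples lie in $\mathcal G$. This changes the sum by $O(n^{-a})$ in $L^1$ for every $a$. The new terms are still martingale differences, because the indicator is symmetric in $U_i$ and $U_i'$. They are bounded by $L\delta h/N$, and their conditional variances sum to at most $L\delta^2h^2/N$. Freedman's inequality completes the proof. ∎

For a vector bump $\xi$ at $(u,h)$, apply Lemma 6 to a constant multiple of $hg_\xi$. Apply also Bernstein's inequality, using $|g_\xi|\le L\omega^{d-1}$ from (5). Then, w.h.p.,
$$\int\xi\cdot(Y-\mathbf EY)=(\mu_n-\mu)g_\xi+O(L\delta N^{-1/2}),\qquad|(\mu_n-\mu)g_\xi|\le LhN^{-1/2}.\tag{14}$$
For bumps built from translates of $K$ and its derivatives, all terms are Lipschitz in $u$ with constants polynomial in $n$. A union bound over a grid then makes (14) and Lemma 6 uniform in $u$.

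**Lemma 7.** *Let $\eta$ be a scalar bump at $(u,h)$ with $h\ge\ell$, and let $\tau$ be a unit vector orthogonal to $u$. Then $|\mathbf E\int\eta\,D^2w\,\tau|\le L\delta$.*

*Proof.* Choose a smooth divergence-free field $V$, tangent to $\partial\Omega$, with $V(u)=\tau$ and $\|V\|_{C^2}\le C$. In the outer half of the ball, a rotation field has these properties. In the inner half, take the divergence of $(\tau z^\top-z\tau^\top)/(d-1)$ multiplied by a fixed cutoff.

Move the $U_i$ by the flow of $V$, which preserves their joint law. The sites then have velocities $J(X_i)$, where $J=(qV)\circ F$. Define
$$\zeta(z,x)=(z-F(x))\cdot J(x)+V(z)\cdot(x-Q(z)).$$
Then $\zeta(z,Q(z))=0$, and
$$\nabla_x\zeta=V(z)-V(F(x))+DJ(x)^\top(z-F(x))=O(|x-Q(z)|).$$
On cell $i$,
$$\dot\varphi+V\cdot Y=e_i+\zeta(z,X_i),\qquad e_i=U_i\cdot J(X_i)-\dot\lambda_i.$$
For every vector $v$, (8) gives $\int\partial\dot\varphi\cdot\partial v\,dm=0$. Also $\int\partial(V\cdot Y)\cdot\partial v\,dm=\int V\cdot Dv=0$. Hence $e$ solves (9) with $R=-\partial\zeta$, and $|R|\le C\delta$ on $\mathcal G$.

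On $\mathcal G$, Lemma 4 with its parameter $h$ equal to one therefore gives
$$\frac d{ds}\int\partial_k\eta\,\varphi+\int\partial_k\eta\,V\cdot Y=-\int\eta\,D_ke+O(\delta^2/h)=O(L\delta).$$
Off $\mathcal G$, the energy bound for (9) bounds every term by a power of $n$. We may thus exchange expectation and differentiation. The first term then has mean zero, because the flow preserves the law of the sample. Replacing $V$ by $\tau$ in the second term costs $O(\|Y\|_\infty)$. An integration by parts finishes the proof. ∎

## B Proof of Theorem 1

Let $g$ be smooth and supported in $B(u,h)$, where $u\in\bar\Omega$, with $|D^jg|\le Ch^{-d-j}$ for $j\le2$. Integrate by parts, replace $A(u)$ by $A(z)$, and apply (6). This gives
$$\operatorname{tr}\Big(A(u)\int_\Omega g\,D^2w\Big)=-(\mu_n-\mu)g+\int\mathcal T_g(z,Y(z))\,dz+\int_{\partial\Omega}g\,\nu\cdot AY+O(\|Y\|_\infty).\tag{15}$$
On $\mathcal G$, the integral of $\mathcal T_g$ is $O(\delta^2/h^2)$.

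Let $\beta(h)$ be the supremum of $|\mathbf E\int\eta\,D^2w|$ over all scalar bumps of radius $h$. It suffices to bound $\beta(h)$. I show that, for some $r$ with $h/L\le r\le h$,
$$\beta(h)\le L\big(\delta+N^{-1/2-1/d}+N^{-1/d}\beta(r)\big).\tag{16}$$

**Step 1: reduction to the Taylor remainder.** A partition of unity writes each bump as a bounded combination of bumps of radius $h/100$. After renaming the radius, we may therefore consider a bump $\eta$ at $(u,h)$ with $B(u,40h)\subset\Omega$.

The matrix $\mathbf E\int\eta\,D^2w$ is symmetric. By Lemma 7, it is within $L\delta$ of a multiple of a rank-one projection. Since $A(u)$ is uniformly positive definite, (15) gives
$$\Big|\mathbf E\int\eta\,D^2w\Big|\le C\Big|\mathbf E\int\mathcal T_\eta(z,Y(z))\,dz\Big|+L\delta.\tag{17}$$
If $h^2\ge n^{-1/d}$, the right side is at most $L\delta$. Assume from now on that $h^2<n^{-1/d}$.

**Step 2: cancellation under translations.** For $|y|\le\delta$, the function $\mathcal T_\eta(\cdot,y)$ vanishes outside $B(u,2h)$. It is Lipschitz in $y$ with constant $C\delta h^{-d-2}$. With $G=\eta\circ F$, a change of variables gives
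$$\int\mathcal T_\eta(z,y)\,dz=\int G(x)\big(f(x-y)-f(x)+\nabla f(x)\cdot y\big)\,dx=O(\delta^2).$$
Consequently, on $\mathcal G$ and for every $z\in B(u,h)$,
$$\int\mathcal T_\eta(z',Y(z'))\,dz'=\int_{|a|\le3h}\big[\mathcal T_\eta(z+a,Y(z+a))-\mathcal T_\eta(z+a,Y(z))\big]\,da+O(\delta^2).$$
For each $a$, let $Y^a$ be any random field with the same law as $Y$. Averaging over $z$ and taking expectations gives
$$\Big|\mathbf E\int\mathcal T_\eta(z,Y(z))\,dz\Big|\le C\delta^2+\frac{C\delta}{h^2}\sup_{|a|\le3h}\mathbf E\,h^{-d}\!\int_{B(u,h)}|Y^a(z+a)-Y(z)|\,dz.\tag{18}$$

**Step 3: the coupling.** Fix $a$ and put $t=8h$. Choose a measure-preserving bijection of $\Omega$ that is the translation by $a$ on $B(u,t)$. Let $U_i'$ be the image of $U_i$, and let $Y^a$ be the error field of the sample $Q(U_i')$. The $U_i'$ are i.i.d. with law $\mu$, so $Y^a$ has the law of $Y$. Work on the event that both samples lie in $\mathcal G$.

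Because $Q$ is not affine, the two sets of sites are only approximately translates. To correct this, subtract from $\phi(z-a)-\phi(z)$ its first-order Taylor polynomial at $u+a$. Multiply the result by a cutoff that equals one on $B(u+a,t)$ and is supported in $B(u+a,2t)$. The resulting function $\chi$ satisfies $|\nabla\chi|\le Ch^2$ and $|D^2\chi|\le Ch$.

Consider the diagrams $\varphi_s$ with volumes $1/n$ and sites $(Q+s\nabla\chi)(U_i')$. These sites are distinct and lie in $\mathcal X$. Since $h^2<n^{-1/d}$, Lemma 2 shows that the diagrams are regular. Put $w_s=\varphi_s-\phi-s\chi$, so that $\nabla w_0=Y^a$. On cell $i$ we have $\dot w=e_i+\zeta_i(z)$, where $e_i$ is a constant and
$$\zeta_i(z)=\chi(U_i')+\nabla\chi(U_i')\cdot(z-U_i')-\chi(z).$$
Both $\nabla\zeta_i$ and $\partial\zeta$ are $O(h\delta)$ and vanish outside $B(u,20h)$. By (8), $e$ solves (9) with $R=-\partial\zeta$. The energy bound and the Cauchy–Schwarz inequality give $|D\dot w|(B(u,20h))\le Ch^{d+1}\delta$. Integrating over $s$,
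$$h^{-d}\int_{B(u,20h)}|\nabla w_1-Y^a|\le Ch\delta.\tag{19}$$

On $B(u+a,t)$ we have $Q+\nabla\chi=Q(\cdot-a)+b$ for a constant vector $b$. At $s=1$, the sites with $U_i\in B(u,t)$ are therefore exactly $X_i+b$. Lemma 5 applies to $\hat\phi$ and $\varphi'(z)=\varphi_1(z+a)-b\cdot z$, and
$$\nabla\varphi'-\nabla\hat\phi=\nabla w_1(\cdot+a)-Y\quad\text{on }B(u,t).$$
Combining Lemma 5 with (19), and using $r\ge h/L$, gives
$$h^{-d}\int_{B(u,h)}|Y^a(z+a)-Y(z)|\,dz\le L\sup_{y\in B(u,4h)}\big|K_r*Y^a(y+a)-K_r*Y(y)\big|+Lh\delta.$$
By (14) at scale $r$, both convolutions are within $LhN^{-1/2}$ of their means w.h.p., uniformly in $y$. The derivative of $y\mapsto\mathbf E\,K_r*Y(y)$ is bounded by $C\beta(r)$, so the two means differ by at most $Ch\beta(r)$. Hence the expectation on the right of (18) is at most
$$Lh\big(\delta+N^{-1/2}+\beta(r)\big).$$
Together with (17), (18) and $\delta/h\le LN^{-1/d}$, this proves (16).

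**Step 4: iteration.** Integration by parts gives $\beta(h)\le C\delta/h\le LN^{-1/d}$. Assumption 3 is preserved when $h$ is divided by a power of $\log n$, and this changes $N$ by at most a factor $L$. Applying (16) $\lceil d/2\rceil$ times yields
$$\beta(h)\le L\big(\delta+N^{-1/2-1/d}+N^{-(\lceil d/2\rceil+1)/d}\big)\le L\big(n^{-1/d}+N^{-1/2-1/d}\big).\qquad∎$$

## C Proof of Proposition 1 and Theorem 2

### C.1 Proof of Proposition 1

Apply (15) with $g=K_h(\cdot-u)$. The terms other than the boundary integral are $O_p(N^{-1/2}+LN^{-2/d}+\delta)$.

For $z\in\partial\Omega$, the vector $A(z)\nu(z)$ is an outer normal of $\mathcal X$ at $Q(z)$. Convexity of $\mathcal X$ therefore gives
$$\nu(z)\cdot A(z)Y(z)\le-c\operatorname{dist}(\hat Q(z),\partial\mathcal X),$$
where $c>0$ and $\hat Q(z)$ denotes the inner trace.

The function $g$ is at least $ch^{-d}$ on a cap of $\partial\Omega$ of area at least $ch^{d-1}$. Put $t=\delta/(\kappa\log n)$. The expected number of observations with $U_i\in B(u,2h)$ and $\operatorname{dist}(X_i,\partial\mathcal X)\le t$ is at most $Cnh^{d-1}t$. On $\mathcal G$, each of their cells covers a boundary area of at most $C\delta^{d-1}$. Together they cover an area $O_p(h^{d-1}/\log n)$.

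With probability tending to one, the boundary integral is therefore at most $-ct/h\le-N^{-1/d}/L$. When $d\ge3$, Assumption 4 makes the other terms negligible in comparison. The same holds for the smoothing bias $q_h/\psi_h-q=O(h)$. The upper bound now follows from $c\le\psi_h\le1$ and the concavity inequality
$$\log\det S-\log\det q(u)\le\operatorname{tr}\big(A(u)(S-q(u))\big).$$
For the lower bound, integration by parts gives $|\hat q_h-q_h|\le C\delta/h$ on $\mathcal G$. ∎

### C.2 Proof of Theorem 2

Put $\eta=K_h(\cdot-u_h)$. The $(k,l)$ entry of $\hat q_h(u_h)-q_h(u_h)$ is $\int\xi\cdot Y$, where $\xi$ is $-\partial_k\eta$ times the $l$th coordinate vector. The field $h\xi$ is a bounded multiple of a bump, and $g_\xi=g_{u,kl}$. By (14) and Theorem 1, w.h.p. and uniformly in $u$,
$$\hat q_h(u_h)-q_h(u_h)=N^{-1/2}\mathbb M_n(u)+O\big(LN^{-1/2-1/d}+L\delta\big),\qquad|\mathbb M_n(u)|\le L.$$
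Also $|q_h(u_h)-q(u)|\le Ch$, and $L\delta\le h$ by Assumption 3. This gives the first expansion and the uniform rate.

A second-order expansion of $\log\det$ now gives
$$N^{-1/2}Z_n(u)=\operatorname{tr}\Big(A(u_h)\int\eta\,D^2w\Big)+O(h+LN^{-1}).$$
Apply (15), in which the boundary integral vanishes. Taking expectations in (15) and using Theorem 1 shows that $\int\mathcal T_\eta(z,Y(z))\,dz$ has mean $O(LN^{-1/2-1/d}+L\delta)$. By (6), this integral is $-\Phi$ for $g=\eta$. Lemma 6, applied to a constant multiple of $h^2\eta$, bounds its deviation from the mean by $LN^{-1/2-1/d}$, w.h.p. and uniformly in $u$.

Since $N^{-1}\le N^{-1/2-1/d}$, the second expansion follows. The Borel–Cantelli lemma turns all these bounds into almost sure statements. ∎

## D Proof of Theorem 3

I use the following consequence of Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1). Let $\gamma_1,\dots,\gamma_p$, $p\ge3$, be centered functions with
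$$\mu\gamma_j^2\ge c>0,\qquad|\gamma_j|\le B,\qquad\mu|\gamma_j|^3\le B,\qquad\mu\gamma_j^4\le B^2,$$
where $B\ge1$. The Kolmogorov distance between $\max_j|\sqrt n\,\mu_n\gamma_j|$ and its Gaussian counterpart is then at most $C(B^2\log^7(pn)/n)^{1/6}$. Moreover, the Gaussian maximum lies in any interval of length $a$ with probability at most $Ca\sqrt{\log p}$. The constants depend only on $c$.

**Gaussian approximation.** The processes $\mathbb G_n$ and $\mathbb M_n$ correspond to the functions $h^{d/2}(K_h(\cdot-u_h)-1)$ and $h^{d/2}g_{u,kl}$. By Lemma 1 and (5), these are bounded by $Lh^{-d/2}$ and have variances at most $L$.

The first function has variance $\int K^2-h^d\ge c$. For the second, choose $v\in C_c^\infty(B(u_h,2h))$ equal to $(z-u_h)_k(z-u_h)_l$ on $B(u_h,h)$, with $|D^jv|\le Ch^{2-j}$ for $j\le2$. Then (1) gives
$$1\le-\int g_{u,kl}\operatorname{div}(A\nabla v)\le Ch^{d/2}\|g_{u,kl}\|_2.$$
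The cited result therefore applies with $B=Lh^{-d/2}$ on any grid of polynomial size, and the error is at most $LN^{-1/6}$. The functions are Lipschitz in $u$ with polynomial constants. A fine enough grid thus approximates the empirical suprema within $1/n$. By Dudley's entropy bound, it does the same for the Gaussian suprema in mean.

Under Assumption 4, the remainder $r_n$ in Theorem 2 is bounded by a negative power of $n$. The anti-concentration bound shows that each of
$$\sup_u|Z_n(u)|\qquad\text{and}\qquad\sup_{u,k,l}\sqrt N\,|\hat q^{bc}_{h,kl}(u)-q_{kl}(u)|$$
is within $o(1)$ of the corresponding Gaussian supremum in Kolmogorov distance.

**The determinant.** The first Gaussian law does not depend on $P$. It also approximates $\sup|\mathbb G_n|$ and, since $\mu$ satisfies Assumption 1, the pseudo-sample statistic. This proves the claim for (2).

**The matrix.** By the proof of Theorem 2, $\epsilon=\|\hat A-A\|_\infty$ is w.h.p. bounded by a negative power of $n$. Dropping indices,
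$$\int A\nabla(\hat g-g)\cdot\nabla v=\int(A-\hat A)\nabla\hat g\cdot\nabla v\qquad\text{for all }v\in H^1(\Omega).$$
Fix $p\in(2d/(d+2),2)$. The $W^{1,p}$ estimate for the Neumann problem with smooth coefficients gives $\|\nabla(\hat g-g)\|_p\le C\epsilon\|\nabla\hat g\|_p$. For small $\epsilon$, we may replace $\hat g$ by $g$ on the right. The Sobolev inequality and Lemma 1 then yield
$$h^{d/2}\|\hat g-g\|_2\le C\epsilon\,h^{d/p-d/2-1}.$$
For $p$ close enough to $2d/(d+2)$, the right side is at most $n^{-c}$ for some $c>0$, uniformly in $u$.

By the energy estimate, $\hat g_u$ and $g_u$ are Lipschitz in $u$ as elements of $L^2$, with polynomial constants. Dudley's bound shows that, w.h.p., the conditional mean of
$$\sup_{u,k,l}\Big|h^{d/2}\int(\hat g_{u,kl}-g_{u,kl})\,d\mathbb W\Big|$$
is at most $Cn^{-c}\sqrt{\log n}$. By anti-concentration, with probability tending to one, $\hat c_n$ lies between the quantiles of orders $1-\alpha-o(1)$ and $1-\alpha+o(1)$ of $\sup_{u,k,l}|h^{d/2}\int g_{u,kl}\,d\mathbb W|$. This is the Gaussian counterpart of $\sup_{u,k,l}|\mathbb M_{n,kl}(u)|$, and the claim for (3) follows. ∎
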